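# Identification over Affine Poisson Channels with an I.I.D. Affinity Matrix: A Reliability Threshold at Rate 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the affine Poisson channel, $K$ receptor types sense a mixture of $N$ molecule types through an affinity matrix. We consider a population of receivers, each with its own matrix, and a transmitter that uses one deterministic identification codebook for all of them. We ask what fraction of the population must confuse the worst pair of mixtures. We assume that $K=\lceil N^\kappa\rceil$ with $0<\kappa<1$, that each receiver knows its matrix, and that the affinities are i.i.d. with a fixed, bounded, non-degenerate law. For $M$ mixtures with $\log M\ge K\log^{14}K$, we show that the least such fraction is $\min\{1,K^{-1/4}M^{1/N}\}^K$, up to a factor $2^{O(K)}$. For $M=2^{(N\log K)R}$, the fraction is $K^{-(1/4-R+o(1))K}$ if $0<R<1/4$, is $2^{-\Theta(K)}$ if $1/4\le R<1/2$, and tends to one if $R>1/2$. The value $1/4$, which layered codes have overcome for the memoryless Poisson channel, is therefore a true threshold here.

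## I. Introduction

An identification receiver only has to decide whether one message of its choice was sent [1]. With deterministic encoders, $N$ uses of a Gaussian or Poisson channel support $2^{(N\log N)R}$ messages [2], [3]. Sphere packings with a distance decoder achieve $R=1/4$, and the packing converse gives $R\le1/2$ [4]. Building on galaxy codes [5], Colomer, Deppe, Boche and Winter closed this gap with layered codes, for Gaussian channels [6] and then for Bernoulli and Poisson channels [7]. For small error exponents, their codes also meet the rate–reliability converse of [8] at first order. On these channels, $1/4$ is a limitation of one coding method.

Salariseddigh, Koeppl, Boche and Jamali [9] studied identification over the discrete affine Poisson channel (DAPC), a model of olfactory communication. For a class of fixed affinity matrices of rank $T$, they bound the rate in the scale $2^{(T\log T)R}$, and they name random matrices as a possible extension. Their codebook is designed for the given matrix, as is the MIMO codebook of [10]. Random channel states have been treated for scalar fading [11] and, with correlation-assisted codes, for MIMO slow fading [12].

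A released odor, however, reaches many individuals, and their receptors differ [13]. Random matrices are a common idealization of receptor arrays [14]. Once a codebook is large, every array confuses some pairs of mixtures, but different arrays may confuse different pairs. We therefore ask: *how rare can the receivers that confuse any given pair be made?* This is an identification counterpart of the diversity–multiplexing tradeoff [15], and to our knowledge it has not been studied. For $K=\lceil N^\kappa\rceil$ with $0<\kappa<1$, and bounded non-degenerate i.i.d. affinities, our contributions are as follows.

- **Confusion Probability:** We determine the least possible fraction, up to a constant factor per receptor, whenever $\log M\ge K\log^{14}K$. This size condition cannot be relaxed by more than a polylogarithmic factor.
- **Threshold at 1/4:** In the scale $M=2^{(N\log K)R}$, the fraction can decay faster than exponentially in $K$ exactly when $R<1/4$, although it can vanish for every $R<1/2$. Below $1/4$, a sphere packing with the decoding statistic of [3], [9] attains the optimal exponent.
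- **Converse Method:** The packing converses of [2]–[4], [8], [9] compare two codewords at a time. Here such a comparison cannot exclude the exponent $1/2-R$. To reach $1/4-R$, we construct inside an arbitrary codebook a matrix-dependent random codeword whose receptor responses differ from those of a target by approximate martingale differences.

Several ingredients come from elsewhere. The matrix acts as a random hash, much as the encoder's randomness does in [1]. The detection radius $K^{1/4}$ and the $\chi^2$ mixture method are due to Ingster [16]; see [17] for random designs. In those problems the author of the lower bound may choose among all alternatives in a prescribed class, whereas here the code designer chooses the alternatives. Exposing one row at a time is familiar from perceptron models [18]. Lemma 3 is a local version of the near-Gaussianity of typical projections [19]. Selecting a region that maximizes a weighted count is a standard device, used for example in [20].

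**Notations:** We write $\log$ for the base-2 logarithm, $\Lambda=\ln K$, and $[\![M]\!]=\{1,\dots,M\}$. The Euclidean norm is $\|\cdot\|$, and $\mathcal B(\mathbf o,r)$ is a closed Euclidean ball. The product Poisson law with mean vector $\boldsymbol\nu$ is $P_{\boldsymbol\nu}$, and $d_{\rm TV}$ is total variation distance. The constants $c,C>0$ may change between occurrences and may depend on all fixed parameters, but not on $N$, $M$ or the code. Throughout, $N$ is sufficiently large.

## II. System Model and Coding Preliminaries

### A. Affine Poisson Channel with a Random Matrix

As in [9], molecule type $n$ is released at a non-negative rate, subject to a peak constraint $C_{\max}$ and an average constraint $C_{\rm avg}$. It is attenuated by a known factor $v_n\in[v_{\min},v_{\max}]$, where $v_{\min}>0$. Let $x_n$ be the rate after attenuation. The admissible inputs form a set $\mathbb X$ with
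$$[0,b]^N\subseteq\mathbb X\subseteq[0,B]^N,\qquad b=v_{\min}\min\{C_{\rm avg},C_{\max}\},\quad B=v_{\max}C_{\max}.$$
A receiver with the $K\times N$ affinity matrix $\mathbf A$ observes
$$\mathbf Y\sim P_{\mathbf A\mathbf x+\boldsymbol\lambda},\qquad 0<\lambda_{\min}\le\lambda_k\le\lambda_{\max}.$$
The matrix is random. The receiver knows its realization, and the transmitter knows only its law.

### B. Identification Coding

Fix an error tolerance $\varepsilon\in(0,1)$.

**Definition 1.** A code of size $M$ consists of codewords $\mathbf x^1,\dots,\mathbf x^M\in\mathbb X$, which do not depend on $\mathbf A$, and decoding sets $\mathcal Z_j(\mathbf A)\subseteq\mathbb N_0^K$, which may depend measurably on $\mathbf A$. With $\boldsymbol\nu^i=\mathbf A\mathbf x^i+\boldsymbol\lambda$, the type I and type II errors are
$$P_{e,1}(j|\mathbf A)=1-P_{\boldsymbol\nu^j}(\mathcal Z_j(\mathbf A)),\qquad P_{e,2}(i,j|\mathbf A)=P_{\boldsymbol\nu^i}(\mathcal Z_j(\mathbf A)).$$
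The matrix $\mathbf A$ *confuses* $(i,j)$ if their sum exceeds $\varepsilon$. The *confusion probability* of the code is
$$\delta=\max_{i\ne j}\Pr\big(\mathbf A\text{ confuses }(i,j)\big),$$
and $\delta^*(M)$ is its infimum over all codes of size $M$.

The sum of the two errors is at least $1-d_{\rm TV}(P_{\boldsymbol\nu^i},P_{\boldsymbol\nu^j})$. Pinsker's inequality and $\ln u\le u-1$ give
$$d_{\rm TV}(P_{\boldsymbol\nu'},P_{\boldsymbol\nu})^2\le\sum_{k}\frac{(\nu'_k-\nu_k)^2}{\nu_k}.\tag{1}$$

**Remark 1.** The maximum in Definition 1 stands outside the probability. By (1), one matrix with bounded entries can separate only $2^{O(K\log N)}$ mixtures from one another. In larger codebooks, no receiver is reliable on all pairs.

## III. Rate–Confusion Tradeoff of the DAPC

This section addresses three questions.

- **Number of Mixtures:** How large can the codebook be if each pair must be separated by almost all receivers?
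- **Exceptional Receivers:** How fast can the confusion probability decay with $K$?
- **Choice of Code:** When do layered codes improve on sphere packings?

### A. Main Results

We work under two conditions.

**A1:** $K=\lceil N^\kappa\rceil$ for a fixed $\kappa\in(0,1)$.

**A2:** The entries of $\mathbf A$ are i.i.d. with a fixed law on $[0,A_{\max}]$, of mean $\bar a$ and variance $\sigma^2>0$.

Condition A2 includes Bernoulli affinities. The rows typically have order $N$ non-zero entries, unlike the sparse rows in [9].

**Theorem 1.** *Assume A1 and A2. There are constants $c,C>0$ such that, for all large $N$ and all $M$ with $\log M\ge K\log^{14}K$,*
$$(c\,\theta)^K\le\delta^*(M)\le(C\theta)^K,\qquad\text{where }\ \theta=\min\{1,\;K^{-1/4}M^{1/N}\}.$$

*Proof.* The upper bound is proved in Subsection III-B and the lower bound in Subsection III-C. ∎

**Theorem 2.** *Assume A1 and A2, fix $R>0$, and let $M=\lceil2^{(N\log K)R}\rceil$.*

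1. *If $R<1/4$, then $-\log\delta^*(M)=(\frac14-R)K\log K+O(K)$.*
2. *If $1/4\le R<1/2$, then $-\log\delta^*(M)=\Theta(K)$.*
3. *If $R>1/2$, then $\delta^*(M)\to1$.*

*Proof.* Theorem 1 gives part 1 and the bound $O(K)$ in part 2. Appendix C proves the rest. ∎

**Codebook Scale:** The exponent of the codebook size is proportional to the number $N$ of molecule types, although every matrix has rank at most $K=o(N)$.

**Universality:** The two thresholds and the coefficient $1/4-R$ do not depend on $\kappa$, on $\varepsilon$, or on the law in A2.

**Choice of Code:** Layered codes give exponential decay up to $R=1/2$. For $R<1/4$, no code improves on a sphere packing by more than a factor $2^{O(K)}$.

The next result shows that Theorem 1 needs a lower bound on $M$. In a small codebook, a receiver can list the few mixtures that come close to its target and exclude them individually.

**Proposition 1 (Small Codebooks).** *Assume A1 and A2, and fix $\rho\in(0,1/4)$. If $2\le M\le2^{(K\log K)\rho}$, then $\delta^*(M)\le(CK^{-1/2})^K$.*

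*Proof.* See Appendix D. ∎

Thus the coefficient of $K\log K$ in $-\log\delta^*$ drops from at least $1/2$ to exactly $1/4$ as $\log M$ grows from $\rho K\log K$ to $K\log^{14}K$.

In the proofs, $\hat{\mathbf A}$ denotes $\mathbf A$ with $\bar a$ subtracted from every entry, and $\hat{\mathbf a}_k$ is its $k$-th row. All receptor means are at most $\nu_*=A_{\max}BN+\lambda_{\max}$. We use the Berry–Esseen theorem [21, Sec. XVI.5] in the following form: for $\mathbf z\ne\mathbf0$, every interval $J$, and $G\sim\mathcal N(0,\sigma^2\|\mathbf z\|^2)$,
$$\big|\Pr(\langle\hat{\mathbf a}_k,\mathbf z\rangle\in J)-\Pr(G\in J)\big|\le C\,\|\mathbf z\|_\infty/\|\mathbf z\|.\tag{2}$$

### B. Achievability

The proof has two steps.

- **Step 1:** We show that confusion requires the two mean vectors to be close.
- **Step 2:** We bound the probability of this event by a small-ball estimate.

**Codebook Construction:** A ball of radius $d$ has volume at most $(d\sqrt{2\pi e/N})^N$. Hence a maximal $d$-separated subset of $[0,b]^N$ has at least $M$ points when
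$$d=b\sqrt{N/(2\pi e)}\;M^{-1/N}.\tag{3}$$
Take $M$ of them as codewords.

**Decoding:** Let $\psi=\nu_*\sqrt{8K/\varepsilon}$. Accept message $j$ if
$$Z_j=\sum_{k=1}^K\big[(Y_k-\nu^j_k)^2-Y_k\big]\le\psi.\tag{4}$$

**Calculation of the Errors:** If $Y$ is Poisson with mean $\nu$, then $(Y-\nu)^2-Y$ has mean zero and variance $2\nu^2$, and it is uncorrelated with $Y$. Suppose that $i$ is sent, and put $\boldsymbol\mu=\boldsymbol\nu^i-\boldsymbol\nu^j$. Given $\mathbf A$, it follows that
$$\mathbb E Z_j=\|\boldsymbol\mu\|^2,\qquad\operatorname{Var}Z_j\le2K\nu_*^2+4\nu_*\|\boldsymbol\mu\|^2.$$
Chebyshev's inequality gives $P_{e,1}(j|\mathbf A)\le\varepsilon/4$ for every $\mathbf A$. If $\|\boldsymbol\mu\|^2\ge2\psi$, it also gives
$$P_{e,2}(i,j|\mathbf A)\le\frac{2K\nu_*^2}{\psi^2}+\frac{8\nu_*}{\psi}\le\frac\varepsilon2.$$
Confusion therefore requires $\|\mathbf A(\mathbf x^i-\mathbf x^j)\|^2<2\psi$.

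**Lemma 1 (Small Balls).** *If $0<\|\mathbf z\|_\infty\le h$, then for every $\mathbf y\in\mathbb R^K$,*
$$\Pr\big(\|\mathbf A\mathbf z-\mathbf y\|\le h\sqrt K\big)\le(Ch/\|\mathbf z\|)^K.$$

*Proof.* By (2), each coordinate $U_k$ of $\mathbf A\mathbf z-\mathbf y$ lies in any given interval of length $h$ with probability at most $Ch/\|\mathbf z\|$. Summing over consecutive intervals gives $\mathbb E e^{-U_k^2/h^2}\le Ch/\|\mathbf z\|$. By independence and Markov's inequality, the probability in question is at most $e^K\prod_k\mathbb E e^{-U_k^2/h^2}$. ∎

Apply Lemma 1 with $h=\sqrt{2\psi/K}=\Theta(\sqrt N K^{-1/4})$ and use (3). This gives $\delta\le(CK^{-1/4}M^{1/N})^K$. Since also $\delta\le1$, the upper bound of Theorem 1 follows.

**Remark 2 (Two-Codeword Tests).** For $\mathbf g\in\mathbb R^K$ and $t>0$, consider the linear test that accepts $j$ if
$$|\langle\mathbf g,\mathbf Y-\boldsymbol\nu^j\rangle|\le t\sqrt{\nu_*}\,\|\mathbf g\|.\tag{5}$$
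By Chebyshev's inequality, its type I error is at most $t^{-2}$. So is its type II error, provided that $|\langle\mathbf g,\boldsymbol\mu\rangle|\ge2t\sqrt{\nu_*}\|\mathbf g\|>0$. A decoder that was told the alternative $i$ could take $\mathbf g=\boldsymbol\mu$, and would fail only if $\|\boldsymbol\mu\|\le C\sqrt N$. By Lemma 1 and (3), this has probability at most $(CK^{-1/2}M^{1/N})^K$. The statistical distance between two codewords therefore cannot yield the lower bound of Theorem 1.

### C. Converse Proof

Fix a code with $\log M\ge K\log^{14}K$. The proof has three steps.

- **Step 1:** We extract a well-spread subcodebook and a target $j$.
- **Step 2:** Reading $\mathbf A$ one row at a time, we search this subcodebook at random for a codeword $I$ whose responses are close to those of $j$.
- **Step 3:** We show that no decoder separates $I$ from $j$, and deduce a bound for a fixed pair.

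**Step 1: A Round Subcodebook.**

**Lemma 2 (Localization).** *There are a number $Q\in[1,BN+1]$ and a subcodebook $\mathbb S$ with $\log|\mathbb S|\ge\frac12K\log^{14}K$ such that*
$$Q-1\le\|\mathbf x\|_1\le Q-1+1/N\qquad(\mathbf x\in\mathbb S),\tag{6}$$
*and $\mathbb S$ lies in a ball of radius $r_*=C\sqrt Q\,M^{-1/N}$.*

*Proof.* See Appendix A. ∎

If two codewords are within distance $N^{-2}$, then (1) shows that every matrix confuses them, and $\delta=1$. We assume from now on that this is not the case.

Call a finite set $\mathbb T\subseteq\mathcal B(\mathbf o,r)$ *$m$-round* in this ball if, for every $u\in[\frac12,1]$, no ball of radius $ur$ contains more than $u^m|\mathbb T|$ of its points. For a unit vector $\mathbf e$ and $0\le t\le\frac12$, the points with $\langle\mathbf x-\mathbf o,\mathbf e\rangle\ge tr$ lie in $\mathcal B(\mathbf o+tr\mathbf e,r\sqrt{1-t^2})$. An $m$-round set therefore satisfies
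$$\big|\{\mathbf x\in\mathbb T:\langle\mathbf x-\mathbf o,\mathbf e\rangle\ge tr\}\big|\le e^{-mt^2/2}\,|\mathbb T|.\tag{7}$$

Round subsets are obtained as follows. Suppose that $\mathbb T$ lies in a ball of radius $r'$, and fix an exponent $m$ and a floor $\underline r\le r'$. Choose a ball $\mathcal B(\mathbf o,r)$ with $\underline r\le r\le r'$ that maximizes $|\mathbb T\cap\mathcal B(\mathbf o,r)|\,r^{-m}$. The maximum exists because $\mathbb T$ has finitely many subsets. Call $\mathbb T^\circ=\mathbb T\cap\mathcal B(\mathbf o,r)$ the *core* of $\mathbb T$. By maximality,
$$|\mathbb T^\circ|\ge(r/r')^m|\mathbb T|,\tag{8}$$
and $\mathbb T^\circ$ is $m$-round whenever $r\ge2\underline r$. We take $\mathbf o$ in the convex hull of $\mathbb T^\circ$, since projecting $\mathbf o$ onto this hull does not increase its distance to any point of $\mathbb T^\circ$.

Let $\mathbb S^\circ\subseteq\mathcal B(\mathbf o_0,r_0)$ be the core of $\mathbb S$ with exponent $m=K\Lambda^{12}$ and floor $N^{-3}$. Since $r_*\le N$, (8) gives $|\mathbb S^\circ|\ge N^{-4m}|\mathbb S|\to\infty$. Hence $r_0\ge N^{-2}/2$, and $\mathbb S^\circ$ is $m$-round.

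Apply (7) to the $2N$ signed coordinate directions with $t=\Lambda/\sqrt m$. All but a fraction $2Ne^{-\Lambda^2/2}=o(1)$ of $\mathbb S^\circ$ satisfy
$$\|\mathbf x-\mathbf o_0\|_\infty\le r_0K^{-1/2}\Lambda^{-5}.\tag{9}$$
Choose one such codeword as the target $\mathbf x^j$, and let $\mathbb T_0$ consist of the others. Then $|\mathbb T_0|\ge|\mathbb S^\circ|/2$.

The next lemma says that one random receptor spreads a round set over all sufficiently long central intervals.

**Lemma 3 (One Receptor).** *Fix $D,\alpha>0$. There is $p_0>0$ such that the following holds for all large $N$. Let $\mathbb T$ be $K$-round in $\mathcal B(\mathbf o,r)$, with $\|\mathbf x-\mathbf o\|_\infty\le4rK^{-1/2}\Lambda^{-5}$ for all $\mathbf x\in\mathbb T$. Then, with probability at least $1-K^{-2}$ over a centered row $\hat{\mathbf a}$, every interval $J\subseteq[-Dr,Dr]$ of length $|J|\ge\alpha K^{-1/4}r$ satisfies*
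$$\big|\{\mathbf x\in\mathbb T:\langle\hat{\mathbf a},\mathbf x-\mathbf o\rangle\in J\}\big|\ge p_0\,\frac{|J|}{r}\,|\mathbb T|.$$

*Proof.* See Appendix B. ∎

**Step 2: The Random Search.** Let $\mathcal E_k$ be the event that
$$|\langle\hat{\mathbf a}_k,\mathbf x^j-\mathbf o_0\rangle|\le2\sigma r_0\qquad\text{and}\qquad\nu_k^j\ge c_1Q.$$
The first inequality has probability at least $3/4$ by Chebyshev's inequality. For a small constant $c_1$, so does the second. Indeed, for bounded $Q$ we use $\nu_k^j\ge\lambda_{\min}$, and for large $Q$ we use that $\nu^j_k$ has mean at least $\bar a(Q-1)$ and variance at most $\sigma^2BQ$.

Thus $\mathcal E=\bigcap_k\mathcal E_k$ has probability at least $2^{-K}$. Given $\mathcal E$, the rows remain independent, and the probability of any event concerning one row at most doubles.

Choose $c_2>0$ with $\exp(c_2^4/(2c_1^2))-1\le(1-\varepsilon)^2$, and put
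$$w=\min\{r_0,\;c_2K^{-1/4}\sqrt Q\}.$$
Since $r_0\le r_*$, there is a constant $\alpha>0$ with $w/r_0\ge\alpha\theta\ge\alpha K^{-1/4}$. Take $p_0\le 1$ from Lemma 3 for this $\alpha$ and $D=4\sigma+4$, and set
$$p=p_0w/r_0\ge c\,\theta.\tag{10}$$

For $k=1,\dots,K$, round $k$ starts from a set $\mathbb T_{k-1}\subseteq\mathcal B(\mathbf o_{k-1},r_{k-1})$ and proceeds as follows.

1. Take the core $\mathbb T_{k-1}^\circ\subseteq\mathcal B(\mathbf o_k,r_k)$ with exponent $K$ and floor $r_0/4$, breaking ties by a fixed rule.
2. Compute $\langle\hat{\mathbf a}_k,\mathbf x-\mathbf x^j\rangle$ for each $\mathbf x$ in the core. If either of the halves $[-w,0)$ and $[0,w)$ receives fewer than $p|\mathbb T^\circ_{k-1}|$ points, declare *failure*, set $\xi_k=\dots=\xi_K=0$, and stop.
3. Divide each half into $K$ equal bins, and discard the bins with fewer than $p|\mathbb T^\circ_{k-1}|/(2K)$ points. Each half retains at least $p|\mathbb T^\circ_{k-1}|/2$ points.
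4. Choose a half at random, and then one of its retained bins with probability proportional to its number of points. Let $\mathbb T_k$ be the set of points in this bin and $\xi_k$ its midpoint. The probabilities of the two halves are chosen so that $\xi_k$ has mean zero. This is possible because midpoints in different halves have opposite signs.

If no round fails, draw $\mathbf x^I$ uniformly from $\mathbb T_K$. For each fixed $\mathbf A$, the variables $\xi_k$ are martingale differences with $|\xi_k|\le w$.

*No codeword is drawn too often.* A retained bin is chosen with probability at most $2|\mathbb T_k|/(p|\mathbb T^\circ_{k-1}|)$. By (8),
$$\prod_{k=1}^K\frac{|\mathbb T_{k-1}|}{|\mathbb T_{k-1}^\circ|}\le\Big(\frac{r_0}{r_K}\Big)^K\le4^K.$$
Each codeword belongs to at most one sequence of bins. Multiplying the probabilities along this sequence gives
$$\Pr(\text{no failure},\,I=i\mid\mathbf A)\le\frac{(8/p)^K}{|\mathbb T_0|}.\tag{11}$$

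*The cores stay round and nearly concentric.* By (8), (10) and the discarding rule, every core that occurs has at least
$$\big(p/(8K)\big)^K|\mathbb T_0|\ge e^{-2K\Lambda}|\mathbb S^\circ|$$
points. Since $\mathbb S^\circ$ is $K\Lambda^{12}$-round, any ball containing such a core has radius at least $r_0\exp(-2\Lambda^{-11})$. In particular $r_k\ge r_0/2$, so the core is $K$-round. By (9) and the choice of $\mathbf o_k$ in the convex hull, it also meets the sup-norm hypothesis of Lemma 3.

By the parallelogram law, the core lies in the ball with center $(\mathbf o_0+\mathbf o_k)/2$ and squared radius $r_0^2-\|\mathbf o_k-\mathbf o_0\|^2/4$. The same lower bound on radii then gives
$$\|\mathbf o_k-\mathbf o_0\|^2\le16\,r_0^2\Lambda^{-11}.\tag{12}$$

*Failure is rare.* The core in round $k$ depends only on earlier rows and earlier random choices. Condition on these. By (12) and Hoeffding's inequality, $|\langle\hat{\mathbf a}_k,\mathbf o_k-\mathbf o_0\rangle|\le r_0$ except with probability $2e^{-c\Lambda^{11}}$. If this inequality and $\mathcal E_k$ both hold, then $|\langle\hat{\mathbf a}_k,\mathbf x^j-\mathbf o_k\rangle|\le(2\sigma+1)r_0$.

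The two halves then correspond to intervals of length $w$ for $\langle\hat{\mathbf a}_k,\mathbf x-\mathbf o_k\rangle$, both contained in $[-Dr_k,Dr_k]$. On the event of Lemma 3, each receives at least a fraction $p_0w/r_k\ge p$ of the core. Hence
$$\Pr(\text{failure}\mid\mathcal E)\le2K\big(K^{-2}+2e^{-c\Lambda^{11}}\big)=o(1).\tag{13}$$

**Step 3: Indistinguishability.** Fix $\mathbf A\in\mathcal E$. Since $w\le c_1Q/2$, all the means $\nu_k^j+\xi_k$ are at least $c_1Q/2$. Let $\bar P$ be the average of $P_{\boldsymbol\nu^j+\boldsymbol\xi}$ over the search, and let $\boldsymbol\xi'$ come from an independent search with the same $\mathbf A$.

Scalar Poisson laws satisfy $\sum_yP_{\nu+\xi}(y)P_{\nu+\xi'}(y)/P_\nu(y)=e^{\xi\xi'/\nu}$. The products $\xi_k\xi'_k/\nu_k^j$ are martingale differences for the joint filtration of the two searches, and are bounded by $w^2/(c_1Q)$. Hoeffding's lemma therefore gives
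$$1+\chi^2(\bar P\,\|\,P_{\boldsymbol\nu^j})=\mathbb E\exp\Big(\sum_k\frac{\xi_k\xi_k'}{\nu_k^j}\Big)\le\exp\Big(\frac{Kw^4}{2c_1^2Q^2}\Big)\le1+(1-\varepsilon)^2.$$
This is the step that forces the factor $K^{-1/4}$ in $w$. It follows that $d_{\rm TV}(\bar P,P_{\boldsymbol\nu^j})\le(1-\varepsilon)/2$. Consequently, the random variable
$$S=P_{e,1}(j|\mathbf A)+P_{\boldsymbol\nu^j+\boldsymbol\xi}(\mathcal Z_j(\mathbf A))\in[0,2]$$
satisfies
$$\mathbb E[S\mid\mathbf A]\ge\varepsilon+(1-\varepsilon)/2.\tag{14}$$

If the search does not fail, then $\mathbf x^I$ belongs to every chosen bin. With (6), this gives $|\nu_k^I-\nu_k^j-\xi_k|\le w/K+\bar a/N$ for all $k$. By (1), $d_{\rm TV}(P_{\boldsymbol\nu^I},P_{\boldsymbol\nu^j+\boldsymbol\xi})=o(1)$, uniformly. Thus $S\le\varepsilon+o(1)$ unless the search fails or $\mathbf A$ confuses $(I,j)$.

Let $\mathcal C$ be the event that the search does not fail and $\mathbf A$ confuses $(I,j)$. By (13), $\mathbb E[S\mid\mathcal E]\le\varepsilon+2\Pr(\mathcal C\mid\mathcal E)+o(1)$. Comparing with (14) gives $\Pr(\mathcal C\mid\mathcal E)\ge(1-\varepsilon)/5$. Finally, by (11),
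$$\frac{1-\varepsilon}{5}\,2^{-K}\le\Pr(\mathcal C)\le\frac{(8/p)^K}{|\mathbb T_0|}\sum_{\mathbf x^i\in\mathbb T_0}\Pr\big(\mathbf A\text{ confuses }(i,j)\big)\le(8/p)^K\,\delta.$$
With (10), this gives $\delta\ge(c\,\theta)^K$ and finishes the proof of Theorem 1. ∎

## IV. Conclusion

For bounded non-degenerate i.i.d. affinities, $K=\lceil N^\kappa\rceil$ with $0<\kappa<1$, and $\log M\ge K\log^{14}K$, we determined the least confusion probability up to a constant factor per receptor. It vanishes at rates below $1/2$, but decays faster than exponentially only below $1/4$. Our arguments do not cover $\kappa=1$ or ensembles with sparse rows. They also leave open the exact codebook size at which the behavior of Proposition 1 gives way to that of Theorem 1.

## Appendix A: Proof of Lemma 2

The norms $\|\mathbf x\|_1$ lie in $[0,BN]$. Hence, for some $Q\in[1,BN+1]$, at least $M/N^3$ codewords satisfy (6). They also satisfy $\|\mathbf x\|_1\le Q$ and $\|\mathbf x\|^2\le BQ$. If $M^{1/N}<20$, let $\mathbb S$ consist of all of them.

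Otherwise put $q=\lfloor M^{1/N}/20\rfloor$, and classify these codewords by the vector $(\lfloor qNx_n/Q\rfloor)_n$. Its entries are non-negative integers with sum at most $qN$. The number of classes is therefore at most
$$\binom{qN+N}{N}\le(2eq)^N\le M/3^N.$$
Let $\mathbb S$ be a largest class. It has at least $3^N/N^3$ members, which suffices because $K\log^{14}K=o(N)$. Its diameter is at most $Q/(q\sqrt N)\le C\sqrt Q\,M^{-1/N}$. ∎

## Appendix B: Proof of Lemma 3

We use the following consequence of [22, Thm. 6.7]. Let $f$ be a function of independent variables, and let $\Delta_n(\mathbf a)$ be the largest change in $f(\mathbf a)$, in absolute value, caused by changing only the $n$-th variable. If $\sum_n\Delta_n(\mathbf a)^2\le v$ for every $\mathbf a$, then
$$\Pr\big(\pm(f-\mathbb Ef)>u\big)\le e^{-u^2/(2v)}\qquad(u>0).\tag{15}$$

Translate and scale so that $\mathbf o=\mathbf 0$ and $r=1$. Put
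$$s=4K^{-1/2}\Lambda^{-5},\qquad\tau=K^{-1/4}\Lambda^{-2},\qquad\phi(y)=\operatorname{sech}y+1/K.$$
Then $s=o(\tau)$, $|\phi'|\le\phi$ and $|\phi''|\le\phi$. For $|t|\le D$, define
$$F_t(\hat{\mathbf a})=\frac1{|\mathbb T|}\sum_{\mathbf x\in\mathbb T}\phi\Big(\frac{\langle\hat{\mathbf a},\mathbf x\rangle-t}{\tau}\Big),\qquad f=\ln F_t.$$

**Mean:** By roundness, at least half of the points have $\frac12\le\|\mathbf x\|\le1$. For each of them, (2) gives $\Pr(|\langle\hat{\mathbf a},\mathbf x\rangle-t|\le\tau)\ge c\tau-Cs$. Hence $\mathbb EF_t\ge c\tau$.

**Concentration:** Fix $\hat{\mathbf a}$, and let $\mathbb E^*$ denote the average over $\mathbb T$ with weights proportional to the summands of $F_t$. Since $1/K\le\phi\le1+1/K$, each normalized weight is at most $(K+1)/|\mathbb T|$. For every unit vector $\mathbf e$, (7) gives
$$\mathbb E^*|\langle\mathbf x,\mathbf e\rangle|\le\frac{\Lambda}{\sqrt K}+2(K+1)e^{-\Lambda^2/2}\le\frac{2\Lambda}{\sqrt K}.$$
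Because $|\phi'|\le\phi$, we obtain
$$\|\nabla f\|\le\frac{2\Lambda}{\tau\sqrt K}=2\Lambda^3K^{-1/4}.$$

Changing the $n$-th entry of the row changes each argument of $\phi$ by at most $A_{\max}|x_n|/\tau\le1$. Over such a distance, $\phi$ changes by at most a factor $e$. Taylor's formula and $|\phi''|\le\phi$ show that the new value $\tilde F_t$ satisfies
$$\big|\tilde F_t/F_t-1\big|\le C\big(|\partial_nf|+\tau^{-2}\,\mathbb E^*x_n^2\big).$$
Since $\tilde F_t/F_t\ge1/e$, the same bound holds for $\Delta_n$ with a larger constant. Moreover, $\sum_n(\mathbb E^*x_n^2)^2\le s^2\,\mathbb E^*\|\mathbf x\|^2\le s^2$. Therefore
$$\sum_n\Delta_n^2\le C\big(\Lambda^6K^{-1/2}+s^2\tau^{-4}\big)\le C\Lambda^{-2}.$$

Integrating the upper tail in (15) gives $\mathbb Ee^{f-\mathbb Ef}\le2$, so $e^{\mathbb Ef}\ge\frac12\mathbb EF_t$. The lower tail with $u=1$ then shows that $F_t\ge c\tau$ except with probability $e^{-c\Lambda^2}$. By a union bound, with probability at least $1-K^{-2}$,
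$$F_t\ge c\tau\qquad\text{for all }t\in\tau\mathbb Z\cap[-D,D].\tag{16}$$

**Intervals:** Assume (16), and let $J$ be as in the lemma, so that $|J|/\tau\ge\alpha\Lambda^2$. Let $\beta$ be the fraction of $\mathbb T$ with $\langle\hat{\mathbf a},\mathbf x\rangle\in J$. Sum (16) over the grid points $t$ in the middle half of $J$. There are between $|J|/(3\tau)$ and $|J|/\tau$ of them.

The sum of $\operatorname{sech}((y-t)/\tau)$ over these points is at most $C$ for every $y$, and at most $Ce^{-|J|/(4\tau)}$ for $y\notin J$. Thus
$$c|J|\le C\beta+Ce^{-\alpha\Lambda^2/4}+\frac{|J|}{\tau K}.$$
The last two terms are $o(|J|)$, uniformly in $J$. Hence $\beta\ge p_0|J|$. ∎

## Appendix C: Completion of the Proof of Theorem 2

**Case 1 ($R<1/2$):** We show that $\delta^*\le2^{-cK}$, using a digit version of the layered codes of [5]–[7].

Fix $R'\in(R,\frac12)$ and an integer $q>11$ with $R'(1-\log11/\log q)>R$. Let $L=\lfloor R'\log K/\log q\rfloor$. By a volume comparison, a ball of radius $2\sqrt N$ contains at most $(2.5\sqrt{2\pi e})^N\le11^N$ integer points. Hence there is a $2\sqrt N$-separated set $\mathbb U\subseteq\{0,\dots,q-1\}^N$ with $|\mathbb U|\ge(q/11)^N$.

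For each sequence $(\mathbf u_1,\dots,\mathbf u_L)\in\mathbb U^L$, define
$$\mathbf s_{L+1}=\mathbf0,\qquad\mathbf s_l=(\mathbf u_l+\mathbf s_{l+1})/q\in[0,1)^N,\qquad\mathbf x=b\,\mathbf s_1.$$
Each of the quantities $\|\mathbf s_1\|_1,\|\mathbf s_1\|^2,\dots,\|\mathbf s_L\|^2$ takes at most $Nq^{2L}\le NK$ values. Keep a largest family of sequences on which all of them are constant. Its size is at least $(q/11)^{NL}(NK)^{-L-1}\ge M$.

The decoder for $j$ accepts if the tests (5) with $\mathbf g_l=\hat{\mathbf A}\mathbf s_l^j$ and $t=\log K$ accept for all $l\le L$. Its type I error is at most $L/\log^2K=o(1)$.

For $i\ne j$, let $l$ be the first layer in which the two sequences differ, and put $\mathbf z=\mathbf s_l^j-\mathbf s_l^i$. Then $\sqrt N/q\le\|\mathbf z\|\le\sqrt N$. Equality of the Euclidean norms and of the coordinate sums gives, respectively,
$$\langle\mathbf s_l^j,\mathbf z\rangle=\tfrac12\|\mathbf z\|^2\ge\frac N{2q^2},\qquad\boldsymbol\nu^j-\boldsymbol\nu^i=bq^{1-l}\hat{\mathbf A}\mathbf z.$$

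The variables $\langle\hat{\mathbf a}_k,\mathbf s_l^j\rangle/\sqrt N$ and $\langle\hat{\mathbf a}_k,\mathbf z\rangle/\sqrt N$ have bounded sub-Gaussian norms, so their products and squares have bounded sub-exponential norms. By Bernstein's inequality [23, Thm. 2.8.1], an average of $K$ such independent variables deviates from its mean by a fixed positive amount with probability at most $2e^{-cK}$. Except with probability $2^{-cK}$, therefore,
$$\langle\mathbf g_l,\hat{\mathbf A}\mathbf z\rangle\ge\frac{\sigma^2KN}{4q^2},\qquad\|\mathbf g_l\|^2\le CKN.$$
On this event,
$$\frac{|\langle\mathbf g_l,\boldsymbol\nu^i-\boldsymbol\nu^j\rangle|}{\sqrt{\nu_*}\,\|\mathbf g_l\|}\ge cK^{1/2-R'}\ge2t.$$
By Remark 2, the type II error is $o(1)$, and $\mathbf A$ does not confuse $(i,j)$.

**Case 2 ($R>1/2$):** Given any code, take two codewords $\mathbf x^i,\mathbf x^j$ from the set $\mathbb S$ of Lemma 2. Then
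$$\mathbb E\|\boldsymbol\nu^i-\boldsymbol\nu^j\|^2\le K\big(4\sigma^2r_*^2+\bar a^2N^{-2}\big)\le CQ\big(K^{1-2R}+N^{-1}\big).$$
With probability $1-o(1)$, we also have $\min_k\nu_k^j\ge cQ/\Lambda^2$. For $Q\le\Lambda^2$, this follows from $\lambda_k\ge\lambda_{\min}$. For $Q>\Lambda^2$, Hoeffding's inequality and $\|\mathbf x^j\|^2\le BQ$ give $\Pr(\nu_k^j<\bar aQ/2)\le e^{-cQ}$, and a union bound applies.

By (1) and Markov's inequality, $d_{\rm TV}(P_{\boldsymbol\nu^i},P_{\boldsymbol\nu^j})\to0$ in probability, uniformly over codes. Hence $\delta^*\to1$. ∎

## Appendix D: Proof of Proposition 1

Since $\delta^*$ is non-decreasing, assume that $M=\lfloor K^{\rho K}\rfloor$. Fix an integer $L$ with $L(\frac14-\rho)\ge1$, and draw the codewords independently and uniformly from $\{0,b\}^N$.

For distinct $j,i_1,\dots,i_L$, call a coordinate *private* to $i_l$ if $\mathbf x^{i_l}$ differs there from $\mathbf x^j$, while the other $L-1$ codewords agree with $\mathbf x^j$. The number of such coordinates is binomial with mean $2^{-L}N$. Since $\log M=o(N)$, Hoeffding's inequality and a union bound yield a codebook in which every such number is at least $2^{-L-1}N$. Fix this codebook.

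Call $i\neq j$ *close* to $j$ if $\|\boldsymbol\nu^i-\boldsymbol\nu^j\|^2<2\psi$. Condition on the columns of $\mathbf A$ outside the $L$ private sets. The events that $i_1,\dots,i_L$ are close to $j$ are then independent, and each has probability at most $(CK^{-1/4})^K$ by Lemma 1. The probability that at least $L$ messages are close to $j$ is therefore at most
$$M^L(CK^{-1/4})^{KL}\le(C/K)^K.$$

The decoder for $j$ applies the test (4). If fewer than $L$ messages are close to $j$, it also applies (5) for each close $i$, with $\mathbf g=\boldsymbol\nu^i-\boldsymbol\nu^j$ and $t^2=4L/\varepsilon$. It accepts if all its tests accept, so its type I error is at most $\varepsilon/2$.

The type II error for $(i,j)$ is at most $\varepsilon/2$, unless at least $L$ messages are close to $j$ or $\|\boldsymbol\nu^i-\boldsymbol\nu^j\|<2t\sqrt{\nu_*}$. Since $\|\mathbf x^i-\mathbf x^j\|\ge c\sqrt N$, Lemma 1 bounds the probability of the latter event by $(CK^{-1/2})^K$. Adding the two probabilities proves the proposition. ∎
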